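\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sK}{\mathcal{K}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal Lipschitz Constants of\\ Lifted Regression/Reconstruction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case Lipschitz constant of \emph{lifted
regression/reconstruction networks} (LRRNs). H\o{}ier and Zach bounded this
constant by a product with one factor per layer. For $L$ layers with
reconstruction parameter $\beta>0$ their bound is $\rho^L$, where
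$\rho=(\beta^{1/2}+\beta^{-1/2})/2$. We show that the true order is
$L^{(1-1/\rho)/2}$, so that feedback between the layers turns exponential growth
into growth slower than $\sqrt L$, without any restriction on the weights. Our
explicit bound is within a factor of five of the optimum for every $\beta>0$ and
every $L$. For arbitrary layer parameters the optimal constant is attained by a
network of width one and is given by a convex program in $3L$ scalar unknowns.
We also obtain the exact growth rates for layer-dependent reconstruction
parameters and for discounted energies.
\end{abstract}

\section{Introduction}

A Lipschitz bound converts the margin of a classifier into a guarantee against
input perturbations. The usual way to bound the Lipschitz constant of a deep
network is to multiply the constants of its layers. The result is exponential in
the depth as soon as every layer may expand distances by a fixed amount. The
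LRRNs of H\o{}ier and Zach~\cite{hoier} compute their activations by minimizing a
convex energy, in which each layer predicts its output and, with a weight
$\beta_k$, reconstructs its input. For $\beta_k>0$ such a layer has a Lipschitz
constant that does not depend on its weight matrix. The guarantee
in~\cite{hoier} for the whole network is again a product, and its factors exceed
one unless $\beta_k=1$.

In this work we show that the layers of an LRRN cannot all be expansive at the
same rate. A layer with $\beta_k>0$ that amplifies a perturbation incurs an
energy cost, and this cost damps the perturbation in all preceding layers. We
account for this effect exactly (Theorem~\ref{thm:exact}) and derive a
closed-form bound, which never exceeds the product and is strictly smaller
whenever any improvement is possible (Theorem~\ref{thm:closed} and
Corollary~\ref{cor:tight}). For example, with $100$ layers and $\beta_k=4$ the
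product is about $4.9\cdot10^9$, whereas every such network is in fact
$2$-Lipschitz. Matching lower bounds
(Theorems~\ref{thm:constant}--\ref{thm:discount}) identify the growth of the
optimal constant with the depth.

\section{Related Work}

\paragraph{Lifted networks}
Treating the activations of a network as unknowns of an optimization problem
underlies the method of auxiliary coordinates~\cite{carreira} and later convex
energy models for ReLU networks~\cite{zhang,zach}. LRRNs~\cite{hoier} add a
reconstruction term with tied weights. Bidirectional predictive
coding~\cite{bpc} also combines errors in both directions, but has separate
weights for them. Theorem~1 of~\cite{hoier}, restated in Eq.~\ref{eq:product}
below, is the closest result to ours, and we know of no earlier improvement of
it. Its proof absorbs all later layers into an arbitrary convex function and
applies monotonicity of the subdifferential. We use the same monotonicity, but
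keep track of the contribution of the later layers.

\paragraph{Lipschitz certificates}
For feed-forward networks with given weights, product bounds can be improved
using averagedness of the activation functions~\cite{combettes} or semi-definite
programming~\cite{fazlyab}. The latter approach has fast layer-wise
versions~\cite{eclipse} and a formulation in terms of dissipative
layers~\cite{pauli}. Equilibrium networks have been treated via strong
monotonicity~\cite{pabbaraju} and via matrix inequalities~\cite{revay}. From
\cite{fazlyab,pauli,revay} we borrow the idea of combining incremental quadratic
inequalities with non-negative multipliers and chaining them over the layers.
These methods either certify given weights or restrict the weights so that a
certificate holds. Our certificates hold simultaneously for all weights of the
layers with $\beta_k>0$, and we prove that they are lossless in the worst case.
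Our bookkeeping is also analogous to the classical power balance in a cascade of
passive two-port circuits.

\section{The Lipschitz Constant of an LRRN}

We consider the energy
\begin{align}
\label{eq:energy}
E(z;x)=\frac12\sum_{k=1}^{L}\alpha_k\Big(\norm{z_k-W_kz_{k-1}-b_k}^2
+\beta_k\norm{W_k^Tz_k-z_{k-1}-c_k}^2\Big),
\end{align}
where $z_0=x$, each $z_k$ lies in a non-empty closed convex set
$\sC_k\subseteq\mathbb R^{d_k}$, and $\beta_k\ge0$, $\alpha_k>0$. We normalize
$\alpha_1=1$. Up to a shift of indices, $\alpha_k=1$ gives the standard model
of~\cite{hoier} and $\alpha_k=\gamma^{k-1}$ gives its discounted variant. The
regression terms make $E$ strongly convex in $z$, hence there is a unique
minimizer $z^*(x)$.

If $\beta_k>0$, the matrix $W_k$ is unrestricted, and we put $\omega_k=\infty$ and
$\rho_k=(\beta_k^{1/2}+\beta_k^{-1/2})/2$. If $\beta_k=0$, we require
$\norm{W_k}_2\le\omega_k$ for a given $\omega_k\in(0,\infty)$ and put
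$\rho_k=\omega_k$. Let $\Lambda$ be the supremum of the Euclidean Lipschitz
constant of $x\mapsto z_L^*(x)$ over all such weights and all widths, biases and
sets $\sC_k$. In this notation \cite[Theorem~1]{hoier} states that
\begin{align}
\label{eq:product}
\Lambda\le\prod\nolimits_{k=1}^L\rho_k .
\end{align}

\subsection{Motivation: linear LRRNs of width one}
\label{sec:motivation}

A \emph{chain} is an LRRN with scalar layers, $\sC_k=\mathbb R$, no biases, and
real weights $0<w_k\le\omega_k$. Let $a_0=1,a_1,\dots,a_L$ be its activations for
$x=1$. Eliminating the unknowns from the output backwards, the layers after the
$k$-th leave a quadratic term $\alpha_kt_kz_k^2/2$ with $t_k\ge0$ and $t_L=0$.
Therefore
\begin{align}
\label{eq:ratio}
\frac{a_k}{a_{k-1}}=\frac{(1+\beta_k)w_k}{1+\beta_kw_k^2+t_k}\le\rho_k .
\end{align}
For $L=2$, $\alpha_2=1$ and $\beta_2>0$ one finds
$t_1=\beta_2(1-w_2^2)^2/(1+\beta_2w_2^2)$. The second ratio equals $\rho_2$ only
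if $w_2=\beta_2^{-1/2}$. The first equals $\rho_1$ only if $t_1=0$, that is, if
$w_2=1$. These requirements conflict unless $\beta_2=1$.

We need two facts about chains. First, the ratio in Eq.~\ref{eq:ratio} tends to
zero as $w_k\to0$ or (if $\beta_k>0$) as $w_k\to\infty$, uniformly in the other
weights. Thus $a_L$ attains a maximum $\Lambda_{\rm ch}$ over all chains, and
$\Lambda_{\rm ch}\le\Lambda$. Second, $a=(a_1,\dots,a_L)$ solves
\begin{align}
\label{eq:chain}
Ha=(1+\beta_1)w_1e_1,
\end{align}
where the Hessian $H$ of $E$ is positive definite and tridiagonal, with negative
entries next to the diagonal. All entries of $H^{-1}$ are positive. Indeed, for
$\sigma>\norm H_2$ the matrix $N=I-H/\sigma$ is entrywise non-negative and
irreducible with $\norm N_2<1$, and $H^{-1}=\sigma^{-1}\sum_{j\ge0}N^j$. The same
argument applies to $H+I$.

\subsection{Quadratic inequalities for a single layer}

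For a layer with parameters $(W,\beta)$, an input difference $u$ and an output
difference $v$, define
\begin{align*}
P(u,v)&=\norm{Wu}^2+\beta\norm u^2-(1+\beta)v^TWu,\\
Q(u,v)&=(1+\beta)v^TWu-\norm v^2-\beta\norm{W^Tv}^2 .
\end{align*}
These can be read as the power entering and leaving the layer, since
\begin{align}
\label{eq:loss}
P-Q=\norm{v-Wu}^2+\beta\norm{W^Tv-u}^2\ge0 .
\end{align}
We use the convention $\alpha_{L+1}P_{L+1}=0$ throughout.

\begin{lemma}
\label{lem:flow}
For two inputs $x,x'$ let $v_k=z_k^*(x)-z_k^*(x')$, and let $P_k,Q_k$ be the forms
of layer $k$ evaluated at $(v_{k-1},v_k)$. Then
$\alpha_kQ_k\ge\alpha_{k+1}P_{k+1}$ for $k=1,\dots,L$.
\end{lemma}
\begin{proof}
Adding the first-order optimality conditions for the block $z_k\in\sC_k$ at the
two minimizers gives
$v_k^T\big(\nabla_{z_k}E(z^*(x);x)-\nabla_{z_k}E(z^*(x');x')\big)\le0$. Layer $k$
contributes
\[
\alpha_kv_k^T\big(v_k-W_kv_{k-1}+\beta_kW_k(W_k^Tv_k-v_{k-1})\big)=-\alpha_kQ_k
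\]
to the left-hand side. If $k<L$, layer $k+1$ contributes
\[
\alpha_{k+1}v_k^T\big(W_{k+1}^T(W_{k+1}v_k-v_{k+1})
+\beta_{k+1}(v_k-W_{k+1}^Tv_{k+1})\big)=\alpha_{k+1}P_{k+1}.\qedhere
\]
\end{proof}

We will propagate the squared distance together with a multiple of the power,
using inequalities of the form
\begin{align}
\label{eq:step}
\norm v^2+s'Q(u,v)\le g^2\big(\norm u^2+sP(u,v)\big).
\end{align}
For a layer with parameters $(\beta,\omega)$, we call a triple $(s,s',g)$
\emph{admissible} if $s\ge0$, $s'\ge1$, $g>0$ and
\begin{align}
\label{eq:admissible}
\frac{1+\beta}{2}\Big(\frac{s'}g+gs\Big)\le F(s,s'):=
\begin{cases}
\sqrt{s(s'-1)}+\sqrt{\beta s'(1+\beta s)}&\text{if }\beta>0,\\[2pt]
\sqrt{(s'-1)(s+\omega^{-2})}&\text{if }\beta=0.
\end{cases}
\end{align}

\begin{lemma}
\label{lem:step}
Let $s,s'\ge0$ and $g>0$. If $(s,s',g)$ is admissible, then Eq.~\ref{eq:step}
holds in all dimensions, for all $u,v$ and all $W$ with $\norm W_2\le\omega$.
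Conversely, if Eq.~\ref{eq:step} holds for all positive scalars $u,v,W$ with
$W\le\omega$, then $(s,s',g)$ is admissible.
\end{lemma}
\begin{proof}
The right-hand side of Eq.~\ref{eq:step} minus its left-hand side is
\begin{align}
\label{eq:slack}
\Delta=(s'-1)\norm v^2+\beta s'\norm{W^Tv}^2
+g^2\big((1+\beta s)\norm u^2+s\norm{Wu}^2\big)-(1+\beta)(s'+g^2s)v^TWu .
\end{align}
For scalars $u,v$ and $W=w$ this reads
$\Delta=Xv^2+g^2Yu^2-(1+\beta)(s'+g^2s)wuv$, where $X=s'-1+\beta s'w^2$ and
$Y=1+\beta s+sw^2$. Letting $u,w\to0$ shows that $s'\ge1$ is necessary for
$\Delta\ge0$. Given $s'\ge1$ and $w>0$, we have $\Delta\ge0$ for all $u,v>0$ if
and only if $(1+\beta)(s'/g+gs)\le2\sqrt{XY}/w$. Since
\[
XY/w^2=s(s'-1)+\beta s'(1+\beta s)+(s'-1)(1+\beta s)w^{-2}+\beta ss'w^2
\]
has infimum $F(s,s')^2$ over $0<w\le\omega$, the scalar inequality is equivalent
to admissibility.

Now let the triple be admissible and the dimensions arbitrary. If $v^TWu\le0$,
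then $\Delta\ge0$ term by term. Otherwise
$w=v^TWu/(\norm u\norm v)\in(0,\omega]$, and the Cauchy--Schwarz inequality gives
$\norm{Wu}\ge w\norm u$ and $\norm{W^Tv}\ge w\norm v$. Hence $\Delta$ is at least
its value at the scalars $\norm u,\norm v,w$, which is non-negative.
\end{proof}

The next lemma provides explicit admissible triples. For $\rho\ge1$ and
$0\le q\le1$ let
\begin{align}
\label{eq:phi}
\theta(\rho)=\frac12\Big(1-\frac1\rho\Big),\qquad
\phi_\rho(q)=\frac{2\rho}{1-q+\sqrt{(1-q)^2+4q\rho^2}} .
\end{align}
Thus $g=\phi_\rho(q)$ is the positive solution of $1/g-qg=(1-q)/\rho$. If
$\rho=(\beta^{1/2}+\beta^{-1/2})/2$, it follows that
\begin{align}
\label{eq:identity}
(1+\beta)^2(1/g+qg)^2=4\beta(1-q)^2+4q(1+\beta)^2=4(q+\beta)(1+q\beta).
\end{align}

\begin{lemma}
\label{lem:phi}
\begin{enumerate}
\item[(a)] $\phi_\rho(q)\le\phi_\rho(0)=\rho$, with strict inequality if $q>0$ and
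$\rho>1$.
\item[(b)] $q^{\theta(\rho)}\phi_\rho(q)$ is non-decreasing on $(0,1]$. In
particular $\phi_\rho(q)\le q^{-\theta(\rho)}$.
\item[(c)] Let $s\ge0$. If $\beta=0$, then $(s,2+\omega^2s,\omega)$ is admissible.
If $\beta>0$, $\rho=(\beta^{1/2}+\beta^{-1/2})/2$, and $s'$ is the positive
solution of $s'(s'-1)=s(s+1/\beta)$, then $s'>s$ and $(s,s',\phi_\rho(s/s'))$ is
admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The radicand in Eq.~\ref{eq:phi} equals $(1+q)^2+4q(\rho^2-1)$.

(b) Write $q=e^{-2h}$ and $\phi_\rho(q)=e^{h-\eta}$. The defining equation becomes
$\rho\sinh\eta=\sinh h$. Hence $0\le\eta\le h$ and
$d\eta/dh=\cosh h/(\rho\cosh\eta)\ge1/\rho$. Therefore
$q^{\theta(\rho)}\phi_\rho(q)=e^{h/\rho-\eta}$ is non-increasing in $h$, and it
equals one at $h=0$.

(c) For $\beta=0$ both sides of Eq.~\ref{eq:admissible} equal
$(1+\omega^2s)/\omega$. For $\beta>0$ we have $s'\ge1$ and
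$s'^2-s^2=s'+s/\beta>0$. Let $\nu=(s+1/\beta)/s'$, so that $s'-1=\nu s$ and
$1+\beta s=\nu\beta s'$. Then, with $q=s/s'$,
\[
F(s,s')^2=\nu(s+\beta s')^2=(s+\beta s')(s'+\beta s)=s'^2(q+\beta)(1+q\beta).
\]
By Eq.~\ref{eq:identity}, Eq.~\ref{eq:admissible} holds with equality.
\end{proof}

\subsection{LRRNs of arbitrary depth}

A \emph{certificate} consists of numbers $s_0=0,s_1,\dots,s_L$ and
$g_1,\dots,g_L$ such that $(\alpha_ks_{k-1},\alpha_ks_k,g_k)$ is admissible for
layer $k$, for every $k$.

\begin{theorem}
\label{thm:exact}
For all layer parameters,
\[
\Lambda=\Lambda_{\rm ch}=\min_{\text{certificates}}\ \prod\nolimits_{k=1}^Lg_k .
\]
Moreover, $\Lambda^2$ is the optimal value of the convex program in
Eq.~\ref{eq:program} below.
\end{theorem}
\begin{proof}
Fix a certificate, a network and two inputs. With the notation of
Lemma~\ref{lem:flow} put $T_0=\norm{v_0}^2$ and
$T_k=\norm{v_k}^2+s_k\alpha_kQ_k$. Lemmas~\ref{lem:step} and~\ref{lem:flow} give
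\[
T_k\le g_k^2\big(\norm{v_{k-1}}^2+s_{k-1}\alpha_kP_k\big)\le g_k^2T_{k-1},
\qquad \norm{v_L}^2\le T_L .
\]
Hence $\Lambda_{\rm ch}\le\Lambda\le\prod_kg_k$. It remains to find a certificate
with $\prod_kg_k\le\Lambda_{\rm ch}$.

For positive scalars $u,v,w$ use the coordinates $(U,V,p)=(u^2,v^2,uvw)$. In layer
$k$ they range over the convex cone
$\sK_k=\{(U,V,p)\in(0,\infty)^3:p\le\omega_k\sqrt{UV}\}$, and
\[
P_k=\frac{p_k^2}{V_k}+\beta_kU_k-(1+\beta_k)p_k,\qquad
Q_k=(1+\beta_k)p_k-V_k-\beta_k\frac{p_k^2}{U_k}.
\]
Here $P_k$ is convex, $Q_k$ is concave, and both are positively homogeneous of
degree one. Consider the convex program
\begin{align}
\label{eq:program}
\max_{(U_k,V_k,p_k)\in\sK_k}V_L\quad\text{s.t.}\quad
U_1=1,\quad U_{k+1}=V_k\ \ (k<L),\quad
\alpha_kQ_k\ge\alpha_{k+1}P_{k+1}\ \ (k\le L).
\end{align}
A point satisfying the equality constraints corresponds to chain weights $w_k$
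and positive numbers $a_k=\sqrt{V_k}$. The computation in Lemma~\ref{lem:flow}
shows that
\[
\alpha_kQ_k-\alpha_{k+1}P_{k+1}=a_k\big[(1+\beta_1)w_1e_1-Ha\big]_k .
\]
The inequality constraints thus say that $Ha\le(1+\beta_1)w_1e_1$ entrywise. As
$H^{-1}$ has positive entries, a feasible $a$ is bounded entrywise by the solution
of Eq.~\ref{eq:chain}, which is itself feasible. Hence the optimal value is
$\Lambda_{\rm ch}^2$.

Choosing $0<w_k<\omega_k$ and $a=(1+\beta_1)w_1(H+I)^{-1}e_1$ gives a feasible
point in the interior of $\prod_k\sK_k$ at which all inequality constraints are
strict. A convex program with affine equality constraints, a finite value and
such a point has Lagrange multipliers for which the supremum of the Lagrangian is
the optimal value \cite[Theorem~28.2]{rockafellar}. So there are
$\lambda_1,\dots,\lambda_L\ge0$ and $\mu_0,\dots,\mu_{L-1}\in\mathbb R$ with
\[
V_L+\mu_0(1-U_1)+\sum_{k=1}^{L-1}\mu_k(V_k-U_{k+1})
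+\sum_{k=1}^L\lambda_k(\alpha_kQ_k-\alpha_{k+1}P_{k+1})\le\Lambda_{\rm ch}^2
\]
on $\prod_k\sK_k$. With $\mu_L=1$ and $\lambda_0=0$ the left-hand side is
\[
\mu_0+\sum_{k=1}^L\big[\mu_kV_k+\lambda_k\alpha_kQ_k
-\mu_{k-1}U_k-\lambda_{k-1}\alpha_kP_k\big].
\]
The brackets depend on disjoint sets of variables and are positively homogeneous.
Scaling one set to infinity shows that each bracket is non-positive on its cone,
and scaling all of them to zero shows that $\mu_0\le\Lambda_{\rm ch}^2$.

Each $\sK_k$ contains a point with $P_k=Q_k=0$: take $v=wu$, with $w=1$ if
$\beta_k>0$ and $w=\omega_k$ if $\beta_k=0$. Evaluating the $k$-th bracket there
shows that $\mu_k>0$ implies $\mu_{k-1}>0$. Hence all $\mu_k$ are positive. Set
$s_k=\lambda_k/\mu_k$ and $g_k=\sqrt{\mu_{k-1}/\mu_k}$. Non-positivity of the
$k$-th bracket is then Eq.~\ref{eq:step} for positive scalars and the triple
$(\alpha_ks_{k-1},\alpha_ks_k,g_k)$. By Lemma~\ref{lem:step} we have a
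certificate, and $\prod_kg_k^2=\mu_0\le\Lambda_{\rm ch}^2$.
\end{proof}

\begin{remark}
The activations of a chain are non-negative for $x\ge0$, and padding the weights
with zeros embeds a chain into a network of any widths. Therefore $\Lambda$ is
attained for every choice of $d_0,\dots,d_L$, both with linear layers and with
ReLU-type layers $\sC_k=\mathbb R_{\ge0}^{d_k}$.
\end{remark}

We now select a certificate in closed form. Let $r_0=0$ and define $r_k>0$ and
$\hat\rho_k$ by
\begin{align}
\label{eq:recursion}
\begin{aligned}
\alpha_k(r_k^2-r_{k-1}^2)&=r_k+r_{k-1}/\beta_k, &\quad
\hat\rho_k&=\phi_{\rho_k}(r_{k-1}/r_k)&\quad&\text{if }\beta_k>0,\\
r_k&=2/\alpha_k+\omega_k^2r_{k-1},&
\hat\rho_k&=\omega_k&&\text{if }\beta_k=0.
\end{aligned}
\end{align}
If $\beta_k>0$, then $r_k>r_{k-1}$, and so
\begin{align}
\label{eq:increment}
\alpha_k(r_k-r_{k-1})=\frac{r_k+r_{k-1}/\beta_k}{r_k+r_{k-1}}
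\quad\text{lies between}\quad1\quad\text{and}\quad\frac{1+1/\beta_k}2 .
\end{align}
Let $\delta_k$ be the larger of these two numbers. Finally, put
$J_+=\{k\ge2:\beta_k>0\}$ and $J_0=\{k\ge2:\beta_k=0\}$.

\begin{theorem}
\label{thm:closed}
We have $\Lambda\le\prod_{k=1}^L\hat\rho_k$, and $\hat\rho_k\le\rho_k$ for all
$k$. If $\rho\ge1$ satisfies $\rho\ge\rho_k$ for all $k\in J_+$, then
\begin{align}
\label{eq:polynomial}
\prod_{k=1}^L\hat\rho_k\le\rho_1R^{\theta(\rho)}
\prod_{k\in J_0}\max\{\omega_k,\omega_k^{1/\rho}\},
\qquad R=1+\sum_{k\in J_+}\frac{\delta_k}{\alpha_k}.
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:phi}(c) the numbers $(r_k,\hat\rho_k)$ form a certificate. The
first two claims follow from Theorem~\ref{thm:exact} and Lemma~\ref{lem:phi}(a).

Let $\Pi_k=\prod_{j\in J_+,\,j\le k}r_j/r_{j-1}$ and
$m=\prod_{j\in J_0}\min\{1,\omega_j^2\}\le1$. Since $\theta$ is increasing,
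Lemma~\ref{lem:phi}(b) gives $\prod_{k\in J_+}\hat\rho_k\le\Pi_L^{\theta(\rho)}$.
As $r_1\ge1$ and $r_j\ge\omega_j^2r_{j-1}$ for $j\in J_0$, we have
\[
r_k/\Pi_k=r_1\prod\nolimits_{j\in J_0,\,j\le k}r_j/r_{j-1}\ge m\qquad(k\ge1).
\]
For $k\in J_+$, Eq.~\ref{eq:increment} therefore yields
$\Pi_k-\Pi_{k-1}=(r_k-r_{k-1})\Pi_{k-1}/r_{k-1}\le\delta_k/(\alpha_km)$. Summing
from $\Pi_1=1$ gives $\Pi_L\le R/m$. Eq.~\ref{eq:polynomial} follows because
$\omega\min\{1,\omega^2\}^{-\theta(\rho)}=\max\{\omega,\omega^{1/\rho}\}$.
\end{proof}

\begin{corollary}
\label{cor:poly}
Let all $\alpha_k=1$, let $B\ge1$ and $\rho=(B^{1/2}+B^{-1/2})/2$. Then
\[
\Lambda\le\rho\,L^{(1-1/\rho)/2}\ \text{ if all }\beta_k\in[1,B],\qquad
\Lambda\le\rho\,\big(\tfrac{1+B}2L\big)^{(1-1/\rho)/2}\ \text{ if all }
\beta_k\in[1/B,B].
\]
Appending a pure regression layer with matrix $W$ multiplies these bounds by
$\norm W_2$.
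\end{corollary}
\begin{proof}
In the two cases $\delta_k=1$ and $\delta_k\le(1+B)/2$, respectively. Appending a
layer does not change $\hat\rho_1,\dots,\hat\rho_L$.
\end{proof}

For $B=4$ and $L=100$ we obtain $\Lambda\le\frac54\cdot100^{1/10}<2$, which is the
example from the introduction.

\begin{corollary}
\label{cor:tight}
If $\beta_k\in\{0,1\}$ for all $k\ge2$, then $\Lambda=\prod_k\rho_k$. In every
other case $\Lambda\le\prod_k\hat\rho_k<\prod_k\rho_k$.
\end{corollary}
\begin{proof}
In the first case take the chain with $w_k=\beta_k^{-1/2}$ if $\beta_k>0$ and
$w_k=\omega_k$ otherwise. The layers $k\ge2$ can have zero energy for every
input, so all $t_k$ vanish and Eq.~\ref{eq:ratio} holds with equality. In the
second case some $k\in J_+$ has $\rho_k>1$, and $r_{k-1}>0$ implies
$\hat\rho_k<\rho_k$ by Lemma~\ref{lem:phi}(a).
\end{proof}

\begin{remark}
The first case includes the choice $\beta=(1,\dots,1,0)$ used for supervised
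learning in~\cite{hoier}, so the constant given there is optimal for this choice.
Our argument still strengthens non-expansiveness of the feature layers. If
$\alpha_k=\beta_k=1$ for all $k$, then $r_k=k$ and $\hat\rho_k=1$, and retaining
the slack from Eq.~\ref{eq:slack} in the estimate for $T_k$ gives
\[
\norm{v_L}^2+\sum_{k=1}^L\Big((k-1)\norm{v_k-W_kv_{k-1}}^2
+k\norm{W_k^Tv_k-v_{k-1}}^2\Big)\le\norm{x-x'}^2 .
\]
\end{remark}

\paragraph{Evaluating the bounds}
Eq.~\ref{eq:recursion} requires one scalar quadratic equation per layer, and
Eq.~\ref{eq:program} has $3L$ unknowns. Neither involves the widths or the
weights of layers with $\beta_k>0$. If all $\beta_k$ are positive, both can be
solved once before training.

\section{Growth with Depth}

Since Theorem~\ref{thm:exact} is an equality, a lower bound that holds for all
certificates is a lower bound for $\Lambda$, and it is realized by a network. We
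now use this, and the program in Eq.~\ref{eq:program}, to find the growth of
$\Lambda$ for the two energies of~\cite{hoier}. In this section all $\beta_k$ are
positive.

\subsection{Standard energies}

Let $\alpha_k=1$ for all $k$. Given numbers $s_k\ge1$, we write $y_k=1/s_k$ and
$h_k=\frac12\log(s_k/s_{k-1})$.

\begin{lemma}
\label{lem:dual}
We have $\Lambda=\rho_1\min\sqrt{s_L}\exp(-\sum_{k=2}^L\eta_k)$, where the minimum
is over $s_1,\dots,s_L\ge1$ and $\eta_2,\dots,\eta_L\ge0$ subject to
\begin{align}
\label{eq:cosh}
(1+\beta_k)\cosh\eta_k\le\sqrt{1-y_k}+\sqrt{\beta_k(\beta_k+y_{k-1})}
\qquad(k\ge2).
\end{align}
Every feasible point satisfies, for $k\ge2$,
\[
\text{(a) }\ (1+\beta_k)\eta_k^2\le y_{k-1}-y_k,\qquad
\text{(b) }\ \rho_k\sinh\eta_k\le\sinh h_k,\qquad
\text{(c) }\ 4s_k\ge r_k .
\]
\end{lemma}
\begin{proof}
For $k=1$, Eq.~\ref{eq:admissible} says $g_1\ge\rho_1\sqrt{s_1}$. For $k\ge2$ put
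$g_k=e^{h_k-\eta_k}$ and divide Eq.~\ref{eq:admissible} by $\sqrt{s_{k-1}s_k}$ to
obtain Eq.~\ref{eq:cosh}. Replacing $\eta_k$ by $|\eta_k|$ preserves feasibility
and does not increase $g_k$. The formula for $\Lambda$ now follows from
Theorem~\ref{thm:exact}. In the remainder we write
$\beta,\eta,h,y,y',s,s'$ for $\beta_k,\eta_k,h_k,y_{k-1},y_k,s_{k-1},s_k$.

(a) Insert $\cosh\eta\ge1+\eta^2/2$, $\sqrt{1-y'}\le1-y'/2$ and
$\sqrt{\beta(\beta+y)}\le\beta+y/2$ into Eq.~\ref{eq:cosh}. In particular,
$h\ge0$.

(b) Let $q=y'/y=e^{-2h}$. By the Cauchy--Schwarz inequality,
\[
(1+\beta)^2\cosh^2\eta\le\big(\sqrt q\sqrt{1/q-y}+\sqrt\beta\sqrt{\beta+y}\big)^2
\le(q+\beta)(1/q+\beta)=(1+\beta)^2+4\beta\sinh^2h .
\]
Subtract $(1+\beta)^2$ and divide by $4\beta$.

(c) Since $\cosh\eta\ge1$,
\begin{align}
\label{eq:feasible}
0<1-\sqrt{1-y'}\le\sqrt{\beta(\beta+y)}-\beta .
\end{align}
Taking reciprocals gives the middle inequality in
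\[
2s'-\tfrac12\ge s'+\sqrt{s'(s'-1)}\ge s+\sqrt{s(s+1/\beta)}\ge\sqrt{4s^2+s/\beta}.
\]
Thus $4s'\ge1+\sqrt{(4s)^2+4s/\beta}$. On the other hand,
$r_k\le1+\sqrt{r_k(r_k-1)}=1+\sqrt{r_{k-1}^2+r_{k-1}/\beta}$. The claim follows by
induction from $4s_1\ge r_1=1$.
\end{proof}

\begin{theorem}
\label{thm:constant}
Let $\alpha_k=1$ and $\beta_k=\beta>0$ for all $k$, and put
$\rho=(\beta^{1/2}+\beta^{-1/2})/2$ and $\theta=\theta(\rho)$. Then for every
$L\ge1$
\[
\tfrac15\,\rho\,r_L^{\theta}\le\Lambda\le\rho\,r_L^{\theta},
\]
and $r_L$ lies between $L$ and $1+(L-1)(1+1/\beta)/2$. In particular,
$\Lambda=\Theta(L^{(1-1/\rho)/2})$ for fixed $\beta$.
\end{theorem}
\begin{proof}
The estimate for $r_L$ follows from Eq.~\ref{eq:increment} and $r_1=1$. By
Theorem~\ref{thm:closed} and Lemma~\ref{lem:phi}(b),
$\Lambda\le\rho\prod_{k\ge2}(r_k/r_{k-1})^\theta=\rho r_L^\theta$. For $L=1$ we
have $\Lambda=\rho$, so let $L\ge2$ and take an optimal point in
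Lemma~\ref{lem:dual}.

We first treat $k=2$. With $\tau=\sqrt{\beta/(1+\beta)}$, Eq.~\ref{eq:cosh} and
$y_1\le1$ give $\cosh\eta_2\le1-\tau^2+\tau\le5/4$, hence $\eta_2\le\log2$.
Further, Eq.~\ref{eq:feasible} implies $y_2/2\le\sqrt{\beta y_1}\le\sqrt\beta$.

For $k\ge3$ we use $\arsinh\xi\ge\xi-\xi^2/6$ for $\xi\ge0$, which follows by
integrating
\[
1-\frac1{\sqrt{1+\xi^2}}=\frac{\xi^2}{1+\xi^2+\sqrt{1+\xi^2}}\le\frac\xi3 .
\]
By Lemma~\ref{lem:dual}(b),
$h_k\ge\arsinh(\rho\eta_k)\ge\rho\eta_k-\rho^2\eta_k^2/6$. Together with
Lemma~\ref{lem:dual}(a) and $\rho/(1+\beta)=1/(2\sqrt\beta)$ this yields
\[
\eta_k\le\frac{h_k}\rho+\frac{y_{k-1}-y_k}{12\sqrt\beta}.
\]
Both terms telescope. Using $s_2\ge1$ and $y_2\le2\sqrt\beta$ we obtain
$\sum_{k=2}^L\eta_k\le\log2+\frac1{2\rho}\log s_L+\frac16$. By
Lemma~\ref{lem:dual}(c) and $0\le\theta<1/2$,
\[
\Lambda\ge\tfrac12e^{-1/6}\rho\,s_L^\theta
\ge\tfrac14e^{-1/6}\rho\,r_L^\theta\ge\tfrac15\rho\,r_L^\theta.\qedhere
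\]
\end{proof}

If $\beta_k$ varies from layer to layer, the exponent is determined by two
averages.

\begin{theorem}
\label{thm:varying}
Let $\alpha_k=1$ for all $k$, and let $\beta_1,\beta_2,\dots$ lie in a compact
subset of $(0,\infty)$. Assume that the limits
\[
A=\lim_{L\to\infty}\frac1L\sum_{k=1}^L\frac1{1+\beta_k},\qquad
D=\lim_{L\to\infty}\frac1L\sum_{k=1}^L\Big(1+\frac1{\beta_k}\Big)
\]
exist. Then $\Lambda=L^{1/2-\sqrt{A/D}+o(1)}$ as $L\to\infty$.
\end{theorem}

The proof is a second-order expansion of Eq.~\ref{eq:cosh} and is given in the
appendix.

\subsection{Discounted energies}

A discount $\gamma<1$ weakens the feedback, and exponential growth returns at a
reduced rate.

\begin{theorem}
\label{thm:discount}
Let $\alpha_k=\gamma^{k-1}$ and $\beta_k=\beta>0$ for all $k$, with $\rho$ and
$\theta$ as in Theorem~\ref{thm:constant}. If $0<\gamma<1$, then
\[
\phi_\rho(\gamma)^L\le\Lambda\le
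\rho\Big(\frac{1+\gamma/\beta}{1-\gamma^2}\Big)^{\theta}\phi_\rho(\gamma)^{L-1}.
\]
If $\gamma>1$, then $\Lambda\le\rho\,(1+\delta/(\gamma-1))^\theta$ for all $L$,
where $\delta=\max\{1,(1+1/\beta)/2\}$.
\end{theorem}
\begin{proof}
The case $\gamma>1$ follows from Eq.~\ref{eq:polynomial} by summing a geometric
series. Let $\gamma<1$. The numbers $\tilde r_k=\alpha_kr_k$ satisfy
$\tilde r_0=0$, $\tilde r_1=1$ and
\[
\tilde r_k(\tilde r_k-1)=\gamma\tilde r_{k-1}(\gamma\tilde r_{k-1}+1/\beta).
\]
The map $\tilde r_{k-1}\mapsto\tilde r_k$ is increasing and fixes
$\bar r=(1+\gamma/\beta)/(1-\gamma^2)$. Hence $\tilde r_k$ increases and stays
below $\bar r$. For $k\ge2$ we thus have
$0<r_{k-1}/r_k=\gamma\tilde r_{k-1}/\tilde r_k\le\gamma$, and
Lemma~\ref{lem:phi}(b) gives
$\hat\rho_k\le\phi_\rho(\gamma)(\tilde r_k/\tilde r_{k-1})^\theta$. Multiplying
these inequalities proves the upper bound.

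For the lower bound let $g=\phi_\rho(\gamma)$, and consider the point of
Eq.~\ref{eq:program} given by $a_k=g^k$ and
$w_k=w=\sqrt{(1+\gamma\beta)/(\gamma+\beta)}$. Then $Q_k=ta_k^2$ and
$P_k=t'a_{k-1}^2$, where
\[
t=(1+\beta)w/g-1-\beta w^2,\qquad t'=w^2+\beta-(1+\beta)wg .
\]
By Eq.~\ref{eq:identity},
$t-\gamma t'=(1+\beta)(1/g+\gamma g)w-2(1+\gamma\beta)=0$. So the inequality
constraints for $k<L$ hold with equality. Eq.~\ref{eq:loss} gives
$t'\ge g^2t=\gamma g^2t'$, and $\gamma g^2\le\gamma^{1-2\theta}<1$. Hence $t'\ge0$
and $Q_L\ge0$. The point is feasible, and therefore $\Lambda\ge g^L$.
\end{proof}

For $\beta\ne1$ and $0<\gamma<1$ we have $1<\phi_\rho(\gamma)<\rho$. Thus, for
$\beta\neq1$, the optimal constant grows exponentially if $\gamma<1$, grows
polynomially if $\gamma=1$, and is bounded if $\gamma>1$. The rate $\rho$ of the
product bound is recovered only in the feed-forward limit $\gamma\to0$.

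\section{Conclusion}

We have characterized the best Lipschitz constant that can be guaranteed for an
LRRN from the data entering the product bound of~\cite{hoier}. For the standard
energy with a common $\beta>0$ it is of order $L^{(1-1/\rho)/2}$ instead of
$\rho^L$. Deep LRRNs with unequal regression and reconstruction terms therefore
keep a moderate Lipschitz constant for all weights. Our results concern the worst
case, and a particular trained network may have a smaller constant. Whether the
freedom in choosing $\beta_k$ improves the trade-off between accuracy and
certified robustness is an empirical question that we leave open.

\appendix

\section{Layer-dependent parameters: proof of Theorem~\ref{thm:varying}}

Put $A_k=1/(1+\beta_k)$, $D_k=1+1/\beta_k$ and $\kappa=\sqrt{A/D}$. Since
$D_k\ge4A_k$, we have $0<\kappa\le1/2$. The constants $C$ and those implied by
$O(\cdot)$ depend only on the compact set containing the $\beta_k$. We use
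Lemma~\ref{lem:dual} in both directions and abbreviate $y=y_{k-1}$, $y'=y_k$.

\subsection{Upper bound}

Let $s_k=s_{k-1}+D_k/4+A_k/(4\kappa^2)$ for $k\ge2$, with $s_1\geq1$ to be fixed.
The increments are bounded, so $y-y'=(s_k-s_{k-1})y^2+O(y^3)$. Taylor expansion
gives
\[
\sqrt{1-y'}+\sqrt{\beta_k(\beta_k+y)}-(1+\beta_k)
=\frac{y-y'}2-\frac{D_ky^2}8+O(y^3)=\frac{A_ky^2}{8\kappa^2}+O(y^3).
\]
Fix $s_1$ so large that this is positive for all $k\ge2$, and define $\eta_k>0$ by
equality in Eq.~\ref{eq:cosh}. Then $\eta_k=A_ky/(2\kappa)+O(y^2)$. The increments
of $s_k$ have mean $D/2$, hence $s_k\sim Dk/2$. Summation by parts gives
$\sum_{k\le L}A_k/k=(A+o(1))\log L$, and therefore
\[
\sum_{k=2}^L\eta_k=\Big(\frac A{\kappa D}+o(1)\Big)\log L=(\kappa+o(1))\log L .
\]
Thus $\Lambda\le L^{1/2-\kappa+o(1)}$.

\subsection{Lower bound}

Take any feasible point in Lemma~\ref{lem:dual}. By part~(a) the $y_k$ are
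non-increasing. Eq.~\ref{eq:increment} gives $r_k\ge k/2$, so $y_k\le8/k$ by
part~(c). We insert
\[
\sqrt{1-y'}\le1-\frac{y'}2-\frac{y'^2}8,\qquad
\sqrt{\beta_k(\beta_k+y)}\le\beta_k+\frac y2-\frac{y^2}{8\beta_k}
+\frac{y^3}{16\beta_k^2},
\]
as well as $\cosh\eta_k\ge1+\eta_k^2/2$ and $y'^2\ge y^2-2y(y-y')$, into
Eq.~\ref{eq:cosh}. After dividing by $y/2$ and using
$(y-y')/y=1-e^{-2h_k}\le2h_k$ we obtain
\[
\frac{\eta_k^2}{A_ky}\le2h_k-\frac{D_ky}4+\frac{y-y'}2+Cy^2 .
\]
The inequality $\eta_k\le\kappa\eta_k^2/(A_ky)+A_ky/(4\kappa)$ now yields
\begin{align}
\label{eq:eta}
\eta_k\le2\kappa h_k+\epsilon_ky_{k-1}+C\big(y_{k-1}-y_k+y_{k-1}^2\big),
\qquad\epsilon_k=\frac{A_k}{4\kappa}-\frac{\kappa D_k}4 .
\end{align}
The last term has a bounded sum over $k$. The sequence $\epsilon_k$ has mean zero
by the choice of $\kappa$. Hence for every $\varepsilon>0$ the partial sums
$S_k=\sum_{j=2}^k\epsilon_j$ satisfy $|S_k|\le\varepsilon k+C_\varepsilon$, where
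$C_\varepsilon$ depends only on $\varepsilon$ and the sequence $(\beta_k)$. Since
$y_k$ is non-increasing, summation by parts gives
\[
\sum_{k=2}^L\epsilon_ky_{k-1}=S_Ly_L+\sum_{k=2}^LS_k(y_{k-1}-y_k)
\le\varepsilon\Big(y_1+\sum_{k=1}^{L-1}y_k\Big)+C_\varepsilon y_1
\le\varepsilon(9+8\log L)+C_\varepsilon .
\]
Summing Eq.~\ref{eq:eta} thus shows that
$\sum_{k=2}^L\eta_k\le\kappa\log s_L+o(\log L)$, uniformly over all feasible
points. As $s_L\ge L/8$ and $\kappa\le1/2$, Lemma~\ref{lem:dual} gives
$\Lambda\ge L^{1/2-\kappa-o(1)}$. \qed

\end{document}
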